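# Routing in Rounds by Cycling Through Alternative Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flier, Mihalák, Schöbel, Widmayer, and Zych gave a $p$-approximation algorithm for routing in rounds in plane graphs, where each terminal pair has at most $p$ given paths and the terminals lie on the outer face, with all sources preceding all targets. Their proof solves a linear program with exponentially many constraints and rounds the solution. We prove the same theorem by a short counting argument. Our algorithm repeatedly finds a largest set of pairwise intersecting selected paths and replaces each of them by its next alternative in a fixed cyclic order. For $k$ terminal pairs, one of the first $pk$ selections is within a factor $p$ of the optimum. The only subroutine is unweighted bipartite matching.

**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems, G.2.2 Graph Theory

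**Keywords and phrases** approximation, vertex disjoint paths, routing in rounds, selective coloring, railways

## 1 Introduction

We consider the task of sending trains through a station in as few rounds as possible. Each train has a list of permitted routes, and trains that move in the same round must use vertex disjoint routes. When the tracks form a plane graph and all trains cross it from one side to the other, it is easy to group *fixed* routes into a minimum number of rounds. The difficulty is to choose the routes.

A dispatcher might try the following rule: find a largest group of trains that all obstruct one another, and move each of them to the next route on its list, starting over when the list is exhausted. The rule never checks whether a new route is better than the old one. We show that it nevertheless soon produces a plan within a factor $p$ of the optimum, where $p$ is the length of the longest list. This gives an elementary proof of the main approximation theorem of Flier et al. [6, Theorem 9].

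### 1.1 Related Work

Flier et al. [6] classify decision, maximization, and routing-in-rounds problems according to the positions of the terminals. For the variant treated here they show APX-hardness for $p\ge2$ and give a $p$-approximation algorithm. A journal version appeared as [7]. We have not been able to consult it, and our comparisons and numbering refer to [6].

Their proof sets up an integer program with one constraint for each clique of the conflict graph, and uses the perfection of this graph to show that the program is exact. The relaxation is solved by the ellipsoid method [10], with a maximum weight clique algorithm as separation oracle. The solution is then rounded, and the selected paths are grouped into rounds by bipartite matching. We keep only this last step. We know of no earlier proof of the theorem that avoids linear programming.

Our treatment of fixed paths is not new. The partial order on the paths is that of [6, Section 4.2]; for the corresponding order on curves, see Golumbic, Rotem, and Urrutia [9]. The matching argument is Fulkerson's proof [8] of Dilworth's theorem [5]. We include both arguments in full.

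Routing in rounds is a special case of *selective coloring*, where one vertex is picked from each cluster of a graph so as to minimize the chromatic number of the induced subgraph. See [3, 4] for its complexity and [15] for an exact method on perfect graphs.

Repairing a violated constraint and measuring progress against an unknown solution is a well-known technique. It underlies the perceptron convergence proof [2], Papadimitriou's random walk for 2-SAT [13], and the extension of that walk by Austrin, Guruswami, and Håstad [1] to formulas in which half the literals of each clause can be satisfied. Closest to our update rule is the work of Scheder [14], who advances the values of variables along a directed cycle in exponential-time search for constraint satisfaction problems. These satisfiability algorithms change one variable of the constraint, chosen at random or by branching. We advance all members of a conflict at once and need neither.

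### 1.2 Problem Definition

An instance consists of a plane graph $G$, terminal pairs $\{s_i,t_i\}$ for $i=1,\dots,k$, and, for each $i$, an explicitly listed nonempty set $\mathcal P_i$ of $s_i$-$t_i$-paths. Let $p=\max_i|\mathcal P_i|$, which need not be constant, and let $L$ be the size of the input. As in [6], the instance has a *separating cut* if a traversal of the boundary of the outer face meets the terminals in the order
$$s_1,\dots,s_k,\ t_{\pi(1)},\dots,t_{\pi(k)}$$
for some permutation $\pi$. We assume this throughout.

A *selection* is a tuple $(P_1,\dots,P_k)$ with $P_i\in\mathcal P_i$. A *schedule* is a selection together with a partition of $\{1,\dots,k\}$ into *rounds*, such that the paths of each round are pairwise vertex disjoint. The problem R-VDP-Sep asks for a schedule with the fewest rounds. We denote this minimum by $R$.

A *conflict set* of a selection is a set $A\subseteq\{1,\dots,k\}$ such that the paths $P_i$, $i\in A$, pairwise intersect. In any schedule for this selection, the members of $A$ lie in different rounds.

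### 1.3 Overview of the paper

Section 2 deals with fixed paths. Section 3 gives the algorithm and proves the theorem, and ends with two remarks that the proof does not need. Table 1 compares the two proofs.

| | Flier et al. [6] | This paper |
|---|---|---|
| Scheduling fixed paths | bipartite matching | bipartite matching |
| Selecting paths | exponential-size linear program, ellipsoid method, weighted clique oracle | move to the next path on the list |
| Proving the ratio | exactness of an integer program, rounding | double counting |

**Table 1** Ingredients of the two proofs

## 2 R-VDP-Sep: Fixed paths

In this section the selection is given. Besides the Jordan curve theorem, we use one standard result, Kőnig's theorem in algorithmic form [11, 12]: *in a bipartite graph on $n$ vertices, a matching $M$ and a vertex cover $C$ with $|M|=|C|$ can be found in time $O(n^{5/2})$.*

▶ **Lemma 1.** *For any selection in an instance of* R-VDP-Sep*, one bipartite matching computation on $2k$ vertices yields a conflict set $A$ and a schedule for this selection with exactly $|A|$ rounds.*

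**Proof.** Write $i\prec j$ if $i<j$ and $P_i\cap P_j=\emptyset$. This relation is transitive. Indeed, let $h\prec i\prec j$, and extend $P_i$ to a simple closed curve by an arc through the outer face. The paths $P_h$ and $P_j$ avoid this curve. The curve separates $s_h$ from $s_j$, because $s_h,s_i,s_j,t_i$ occur in this cyclic order on the outer face. Hence $P_h$ and $P_j$ lie on different sides of it, and $h\prec j$.

Form the bipartite graph with vertices $i',i''$ for $i=1,\dots,k$ and an edge $i'j''$ whenever $i\prec j$. Compute a matching $M$ and a vertex cover $C$ of equal size, and read each edge $i'j''\in M$ as an arc $i\to j$. Every index has at most one entering and one leaving arc, so the arcs link $1,\dots,k$ into $k-|M|$ increasing sequences. By transitivity, each sequence is a valid round.

Let $A=\{i: i'\notin C\text{ and }i''\notin C\}$. This is a conflict set, since $i\prec j$ with $i,j\in A$ would leave the edge $i'j''$ uncovered. Moreover, $|A|\ge k-|C|=k-|M|$. Equality holds because the members of $A$ lie in different rounds. ◀

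## 3 R-VDP-Sep: Selecting the paths

In this section we analyze the dispatcher's rule from the introduction.

### 3.1 The approximation algorithm

Arrange each set $\mathcal P_i$ in an arbitrary cyclic order, and start with an arbitrary selection. Repeat the following two steps $N=pk$ times.

1. Compute a schedule and a conflict set $A$ for the current selection by Lemma 1.
2. For each $i\in A$, *move* pair $i$: give up the path $P_i$ and select its successor in $\mathcal P_i$.

Return a schedule with the fewest rounds among those computed. If $|\mathcal P_i|=1$, the path is its own successor, and Step 2 still counts as a move.

▶ **Theorem 2.** *On every instance of* R-VDP-Sep *with at most $p$ paths per terminal pair, the algorithm returns a schedule with at most $pR$ rounds. It is deterministic and runs in time $O(pkL+pk^{7/2})$, which is polynomial in the input size.*

**Proof.** Fix an optimal schedule, with paths $P_1^*,\dots,P_k^*$. Call a move of pair $i$ a *mistake* if the path given up is $P_i^*$. Suppose that pair $i$ makes $n_i$ moves in total, of which $m_i$ are mistakes.

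*Each iteration makes at most $R$ mistakes.* The paths given up in an iteration pairwise intersect, so at most one of them comes from each round of the optimal schedule. Thus $\sum_i m_i\le NR$.

*Any $p$ consecutive moves of a pair include a mistake,* since these moves give up every path on its list. Thus $m_i\ge\lfloor n_i/p\rfloor$, and so $n_i<p(m_i+1)$.

Together, these give
$$\frac1N\sum_{i=1}^k n_i\;<\;\frac{p\,(NR+k)}{N}\;=\;pR+\frac{pk}{N}. \tag{1}$$
As $N=pk$, some iteration makes fewer than $pR+1$ moves, and therefore at most $pR$. By Lemma 1, the number $|A|$ of moves in an iteration equals the number of rounds of its schedule. This proves the approximation bound.

For the running time, we first tabulate which of the at most $pk$ given paths intersect. Marking the vertices of one path and scanning all the others takes time $O(L)$, so the table costs $O(pkL)$. Each of the $pk$ iterations then takes time $O(k^{5/2})$. Since the paths are listed explicitly, $p,k\le L$. ◀

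### 3.2 Remarks on the bound

The proof in [6] compares the output with a fractional solution. Our count allows such a comparison as well.

▶ **Remark.** Suppose the given paths carry nonnegative weights that sum to $1$ on each $\mathcal P_i$ and to at most $r$ on each family of pairwise intersecting paths. Then the algorithm returns a schedule with at most $\lceil pr\rceil$ rounds, and $R\le pr$.

**Proof.** Charge each move the weight of the path given up, and let $m_i$ be the total charge to pair $i$. Each iteration is charged at most $r$, and any $p$ consecutive moves of a pair are charged at least $1$. Hence (1) holds with $r$ in place of $R$, for any number $N$ of iterations. Taking $N=pk$ gives the first claim. The left-hand side of (1) is at least $R$, so letting $N\to\infty$ gives the second. ◀

▶ **Remark.** For every $p\ge2$ there are an instance of R-VDP-Sep, cyclic orders, and an initial selection for which the algorithm uses exactly $pR$ rounds.

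**Proof.** Let $G$ be a grid with $k=p$ rows and sufficiently many columns, and let $s_i$ and $t_i$ be the left and right ends of row $i$. Let $\mathcal P_i$ consist of row $i$ and $p-1$ other $s_i$-$t_i$-paths, each containing an entire column. The rows show that $R=1$. A path containing a column meets every given path.

Start pair $i$ exactly $i-1$ steps before its row in the cyclic order. Then just one pair uses its row, so all $p$ selected paths pairwise intersect. The schedule has $p$ rounds and every pair moves. The pairs thus remain at distinct offsets from their rows, and the same happens in every iteration. ◀
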